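\documentclass[12pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{RE}
\DeclareMathOperator{\da}{DA}
\DeclareMathOperator{\eada}{EADA}
\usepackage[margin=1.25in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Rawlsian equity: a simpler proof of the characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ekici, Ertemel, and Yenmez characterize Rawlsian equity for the assignment of $n$ objects to $n$ agents with strict preferences. Among criteria that judge objections pairwise by ranks, it is the only one, up to the choice of tie-breaking orders, that is decisive, compensatory, tie-invariant, and attainable. We give a simpler proof of the full theorem. The central step, that ties cannot be resolved cyclically, follows from a single preference profile and the fact that three agents cannot share two objects. The proof relies on no outside result. We also include direct proofs, condensed from known arguments, of their lattice and efficiency theorems for the same model.
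\end{abstract}

\section{Introduction}

Three tenants want the same room. The house rules say that the first prevails over the second, the second over the third, and the third over the first. Whichever of them gets the room, another has a valid complaint. A landlord with more tenants, however, seems to have a way out: she can give the room to somebody else.

Closing this way out is the central step in the characterization of Rawlsian equity by \citet{eey}. They study the assignment of $n$ objects to $n$ agents with strict preferences. Under Rawlsian equity, an envious agent has a valid objection if she ranks the contested object lower than its holder does, and a fixed order of the agents for each object settles ties. Their Theorem~4, which we take as their main theorem, shows that four conditions single out this notion among pairwise, rank-based criteria. None of the conditions says that ties are settled by an order. This has to be deduced from the requirement that a fair allocation always exist, so one must turn a cycle of three agents at an object $o$ into a profile with no fair allocation.

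The original proof keeps $o$ away from agents outside the cycle by giving the cycle a stronger claim to it. For that purpose, the three agents rank $o$ second, behind another object $q$, and the outsiders rank $o$ first. But the agent who should object within the cycle may now be content, because she holds $q$. A further objection is needed to exclude this, and it must come from an outsider. Hence $n=3$, where there are no outsiders, needs a profile of its own. The argument has two constructions and four cases.

We place $o$ the other way around: the three agents rank it first and the outsiders rank it \emph{last}. An outsider who receives $o$ is then safe from objections by the cycle, but she herself envies everyone, and a count shows that one of her objections is upheld. Within the cycle, nobody is content without $o$. This leaves one construction and two cases, the same for every $n\geq3$ (Lemma~\ref{lem:cycle}). The converse direction requires that Rawlsian equitable allocations exist, which we prove in two short paragraphs (Theorem~\ref{thm:existence}). These two arguments give the whole characterization (Theorem~\ref{thm:char}).

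Our debts to earlier work are as follows. The model, the four theorems and their numbering, and the reduction to a cycle of length three are from \citet{eey}, whose proof of the characterization is the only earlier one we know. The new ingredient is the profile in Lemma~\ref{lem:cycle} and the argument that goes with it. The existence proof is the deferred acceptance argument of \citet{gs}, taken one rejection at a time as in \citet{mw} and phrased as an extremal choice; \citet{sotomayor} gave an earlier non-algorithmic proof.

\citet{eey} obtain their other two theorems by reduction to published results. The lattice theorem rests on \citet{gs} and on Conway's theorem in \citet{knuth}. The efficiency theorem rests on \citet{reny}, who builds on \citet{kesten} and \citet{ty}. We prove both directly in the Appendix. Those proofs condense the known arguments for unit capacities, we claim no new idea in them, and the characterization does not use them.

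\section{The model}

\subsection{Preliminaries}

Let $N$ be a set of $n$ agents and $O$ a set of $n$ objects. A \textbf{profile} $P=(P_i)_{i\in N}$ specifies a strict linear order $P_i$ on $O$ for each agent, and all profiles are admissible. We write $o\mathrel{P_i}o'$ when $i$ prefers $o$ to $o'$, and $o\mathrel{R_i}o'$ when $o\mathrel{P_i}o'$ or $o=o'$. The position of $o$ in $P_i$ is $\rank(P_i,o)$, with rank $1$ for the best object.

An \textbf{allocation} is a bijection $\mu:N\to O$. Under $\mu$, agent $i$ \textbf{envies} agent $j$ if $\mu(j)\mathrel{P_i}\mu(i)$. For maps $\mu,\nu:N\to O$, we write $\mu\succeq_N\nu$ if $\mu(i)\mathrel{R_i}\nu(i)$ for all $i$. An allocation $\mu$ \textbf{Pareto dominates} an allocation $\nu$ if $\mu\succeq_N\nu$ and $\mu\neq\nu$. An undominated allocation is \textbf{Pareto efficient}.

\subsection{Rawlsian equity}

A \textbf{tie-breaking profile} $\pi$ gives each object $o$ a strict linear order of the agents, in which $i$ has position $\pi_o(i)$. Given $P$ and $\pi$, agent $i$ has \textbf{priority} over agent $j$ at $o$ if $\rank(P_i,o)>\rank(P_j,o)$, or if these ranks are equal and $\pi_o(i)<\pi_o(j)$. This comparison is lexicographic, so priority at each object is a strict linear order.

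\begin{definition}[Rawlsian equity]
Under an allocation $\mu$, agent $i$ \textbf{Rawlsian envies} agent $j$ if $i$ envies $j$ and has priority over $j$ at $\mu(j)$. The allocation is \textbf{Rawlsian equitable} if there is no such pair. The set of these allocations is $\re_\pi(P)$.
\end{definition}

\section{Results}

In Sections~\ref{sec:existence} and~\ref{sec:efficiency}, $P$ and $\pi$ are arbitrary and fixed. A reader who wants only the characterization can go from the proof of Theorem~\ref{thm:existence} to Section~\ref{sec:char}.

\subsection{Existence and lattice structure}\label{sec:existence}

\begin{theorem}[Existence]\label{thm:existence}
The set $\re_\pi(P)$ is non-empty.
\end{theorem}

\begin{proof}
Call a map $\sigma:N\to O$ \textbf{supported} if, whenever $o\mathrel{P_i}\sigma(i)$, there is a \textbf{witness}: an agent $j$ with $\sigma(j)=o$ who has priority over $i$ at $o$. A supported bijection is exactly a Rawlsian equitable allocation. The map sending every agent to her first choice is supported, so we can choose a supported $\sigma$ that maximizes $\sum_i\rank(P_i,\sigma(i))$.

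Suppose $\sigma$ is not a bijection. Then some object is unused, and $\sigma(i)=\sigma(j)=o$ for two agents, where $j$ has priority over $i$ at $o$. An unused object has no witness, so $i$ ranks it below $o$. We can therefore \textbf{move} $i$ from $o$ to the next object on her list. The new map is supported: $j$ is a witness for the one new requirement, that of $i$ at $o$, and by transitivity $j$ can replace $i$ wherever $i$ was a witness. The sum of ranks has increased, a contradiction.
\end{proof}

In \textbf{deferred acceptance}, every agent starts by applying to her first choice. In each round, every object keeps its highest-priority current applicant and rejects the others, who go on to their next choices. The outcome $\da(P)$ is reached when nobody is rejected. For allocations $\mu$ and $\nu$, let $\mu\vee\nu$ and $\mu\wedge\nu$ be the maps giving each agent $i$ the better and the worse, respectively, of $\mu(i)$ and $\nu(i)$.

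\begin{theorem}[Lattice structure]\label{thm:lattice}
We have $\da(P)\in\re_\pi(P)$. For all $\mu,\nu\in\re_\pi(P)$, we have $\da(P)\succeq_N\mu$, and both $\mu\vee\nu$ and $\mu\wedge\nu$ belong to $\re_\pi(P)$.
\end{theorem}

The Appendix proves this theorem and the next.

\subsection{Efficiency}\label{sec:efficiency}

\begin{definition}[Rawlsian neutrality and efficiency]
An allocation $\nu$ \textbf{challenges} an allocation $\mu$ if $\nu(i)\mathrel{P_i}\mu(i)$ for some agent $i$ who Rawlsian envies another under $\mu$. An allocation is \textbf{Rawlsian neutral} if it challenges every allocation that challenges it. It is \textbf{Rawlsian efficient} if, in addition, it is Pareto efficient.
\end{definition}

The allocation $\eada(P)$ is the full-consent outcome of the efficiency-adjusted rule of \citet{kesten}, which we define in the form due to \citet{ty}. In each stage, run deferred acceptance on the remaining agents and objects, keeping the original priorities. Call a remaining object \textbf{underdemanded} if no remaining agent prefers it to her resulting assignment. Every underdemanded object leaves with its holder, and the stages continue until nobody remains.

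\begin{theorem}[Uniqueness, EADA]\label{thm:eada}
The allocation $\eada(P)$ is Rawlsian efficient, and no other allocation is. Unless it equals $\da(P)$, it Pareto dominates every member of $\re_\pi(P)$.
\end{theorem}

\subsection{Characterization}\label{sec:char}

The profile $P$ now varies, and no tie-breaking profile is given.

\begin{definition}[Rank-local objection system]
A \textbf{rank-local objection system} $\kappa$ specifies a number $\kappa_o^{ij}(k,\ell)\in\{0,1\}$ for each object $o$, distinct agents $i,j$, and ranks $k,\ell\in\{1,\ldots,n\}$. At a profile $P$ and an allocation $\mu$, agent $i$ has an \textbf{upheld objection} against agent $j$ if $i$ envies $j$ and, for $o=\mu(j)$,
\[
\kappa_o^{ij}\bigl(\rank(P_i,o),\rank(P_j,o)\bigr)=1.
\]
The set of allocations with no upheld objection at $P$ is $F^\kappa(P)$.
\end{definition}

\begin{definition}[Conditions on objection systems]
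With all variables universally quantified, $\kappa$ is
\begin{enumerate}
\item \textbf{decisive} if $\kappa_o^{ij}(k,\ell)+\kappa_o^{ji}(\ell,k)=1$;
\item \textbf{compensatory} if $\kappa_o^{ij}(k,\ell)=1$ whenever $k>\ell$;
\item \textbf{tie-invariant} if $\kappa_o^{ij}(k,k)=\kappa_o^{ij}(\ell,\ell)$;
\item \textbf{attainable} if $F^\kappa(P)\neq\emptyset$.
\end{enumerate}
\end{definition}

\begin{theorem}[Characterization of Rawlsian equity]\label{thm:char}
A rank-local objection system $\kappa$ satisfies these four conditions if and only if, for some tie-breaking profile $\pi$,
\begin{equation}\label{eq:form}
\kappa_o^{ij}(k,\ell)=1
\quad\Longleftrightarrow\quad
k>\ell\ \text{ or }\ \bigl[k=\ell\text{ and }\pi_o(i)<\pi_o(j)\bigr]
\end{equation}
for all objects $o$, distinct agents $i,j$, and ranks $k,\ell$. When \eqref{eq:form} holds, $F^\kappa(P)=\re_\pi(P)$ at every profile $P$.
\end{theorem}

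The following lemma contains the new argument.

\begin{lemma}[No cycle among first choices]\label{lem:cycle}
Let $\kappa$ be compensatory. If
\[
\kappa_o^{12}(1,1)=\kappa_o^{23}(1,1)=\kappa_o^{31}(1,1)=1
\]
for an object $o$ and three distinct agents, labeled $1,2,3$, then $\kappa$ is not attainable.
\end{lemma}

\begin{proof}
Name the other objects $a,b,x_1,\ldots,x_{n-3}$, and take any allocation at the profile
\[
\begin{array}{ll}
\text{agents }1,2,3: & o\succ x_1\succ\cdots\succ x_{n-3}\succ a\succ b,\\[3pt]
\text{any other agent}: & a\succ b\succ x_1\succ\cdots\succ x_{n-3}\succ o.
\end{array}
\]
If one of $1,2,3$ holds $o$, her predecessor in the cycle has an upheld objection against her.

If another agent holds $o$, she envies everyone else. One of $1,2,3$ holds neither $a$ nor $b$, and so holds some $x_t$. That agent ranks $x_t$ in position $t+1$ and the holder of $o$ ranks it in position $t+2$, so compensation upholds the latter's objection.
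\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Let $\kappa$ satisfy the four conditions, and say that $i$ beats $j$ at $o$ if $\kappa_o^{ij}(1,1)=1$. By decisiveness, exactly one of any two agents beats the other. A failure of transitivity would thus be a cycle of three agents, which Lemma~\ref{lem:cycle} excludes. Hence beating at $o$ is a strict linear order, and we take it as $\pi_o$, with winners first. Now \eqref{eq:form} holds for $k=\ell$ by tie-invariance, for $k>\ell$ by compensation, and for $k<\ell$ by compensation and decisiveness.

Conversely, \eqref{eq:form} makes $\kappa$ decisive, compensatory, and tie-invariant by inspection. It also makes an upheld objection the same thing as Rawlsian envy. So $F^\kappa(P)=\re_\pi(P)$ for every $P$, and this set is non-empty by Theorem~\ref{thm:existence}.
\end{proof}

\section{Conclusion}

Each direction of the characterization comes down to one observation. When ties follow an order, the loser of a contest for an object can step down her list, and the winner answers every complaint that she used to answer. When ties follow a cycle, one profile leaves the contested object with no acceptable holder: a member of the cycle would face an upheld objection, and anyone else would have one of her own.

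\appendix

\section*{Appendix: Omitted proofs}

Both proofs use the following extension of Conway's argument. It is a case of a lemma of \citet{em} and \citet{reny}; see also \citet[Lemma~4.2]{thomas}.

\begin{lemma}[Joins]\label{lem:join}
If neither of the allocations $\mu$ and $\nu$ challenges the other, then $\mu\vee\nu$ is an allocation.
\end{lemma}

\begin{proof}
Suppose $\mu\vee\nu$ gives $o$ to two agents. Name them $i$ and $j$ so that $\mu(i)=o=\nu(j)$. Then $o\mathrel{P_i}\nu(i)$ and $o\mathrel{P_j}\mu(j)$. If $i$ has priority over $j$ at $o$, she Rawlsian envies $j$ under $\nu$, so $\mu$ challenges $\nu$. Otherwise, by symmetry, $\nu$ challenges $\mu$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:lattice}}

\begin{proof}
During deferred acceptance, let $\sigma(i)$ be the object to which $i$ currently applies. Initially $\sigma$ is the first-choice map. The rejections of each round, carried out one at a time, are moves as in the proof of Theorem~\ref{thm:existence}, with the kept applicant as $j$. So $\sigma$ remains supported while its sum of ranks increases, and the process ends at a supported bijection. Thus $\da(P)\in\re_\pi(P)$.

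Let $\mu\in\re_\pi(P)$. Initially $\sigma\succeq_N\mu$. Suppose this holds just before $i$ moves from $o$ in favor of $j$. If $\mu(i)=o$, then $o=\sigma(j)\mathrel{P_j}\mu(j)$, so $j$ Rawlsian envies $i$ under $\mu$, which is impossible. Hence $o\mathrel{P_i}\mu(i)$, and $\sigma\succeq_N\mu$ survives the move. Therefore $\da(P)\succeq_N\mu$.

Now let $\mu,\nu\in\re_\pi(P)$, and put $\gamma=\mu\vee\nu$ and $\lambda=\mu\wedge\nu$. Neither $\mu$ nor $\nu$ can be challenged, so $\gamma$ is an allocation by Lemma~\ref{lem:join}. Together, $\gamma$ and $\lambda$ use every object twice, as $\mu$ and $\nu$ do. Hence $\lambda$ is also an allocation.

Suppose $i$ envies $j$ under $\gamma$, and say $\gamma(j)=\mu(j)$. Then $i$ envies $j$ under $\mu$ as well, so $j$ has priority over $i$ at that object. Thus $\gamma\in\re_\pi(P)$.

For $\lambda$, fix $o$ and let $h$ have the highest priority at $o$ in the non-empty set $D=\{i:o\mathrel{R_i}\lambda(i)\}$. Say $\lambda(h)=\mu(h)$. If $o\mathrel{P_h}\mu(h)$, then $\mu^{-1}(o)$ has priority over $h$ at $o$ and belongs to $D$, a contradiction. So $h$ holds $o$ under $\lambda$ and has priority over all who envy her. Thus $\lambda\in\re_\pi(P)$.
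\end{proof}

\subsection*{Proof of Theorem~\ref{thm:eada}}

\begin{proof}
The preceding proofs use only that priorities are strict linear orders and that agents and objects are equally numerous. They therefore apply in every stage, with equity defined by the inherited priorities.

Every stage has an underdemanded object. If deferred acceptance makes no move, all objects are underdemanded. Otherwise, take an object that is unused just before the last move. No agent prefers it to her current object, since the map is supported, and the move creates a new such preference only for the object that the mover leaves. The procedure therefore ends, say after $K$ stages.

Let $N_k$ be the set of agents present in stage $k$. Let $\delta_k$ be the allocation consisting of that stage's deferred acceptance outcome and the assignments of the agents who left earlier. Then $\delta_1=\da(P)$, and we write $\varepsilon=\delta_K=\eada(P)$. We need two facts.
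\begin{enumerate}
\item[(a)] \emph{$\delta_{k+1}\succeq_N\delta_k$ for $k<K$.} The restriction of $\delta_k$ to $N_{k+1}$ is equitable in the market of stage $k+1$, so Theorem~\ref{thm:lattice} applies. All other agents keep their objects.
\item[(b)] \emph{No agent in $N_k$ Rawlsian envies anyone under $\delta_k$.} Within $N_k$, this follows from Theorem~\ref{thm:lattice}. An object that left earlier was underdemanded when it left, so by (a) no agent in $N_k$ envies its holder.
\end{enumerate}

Let $\nu$ be an allocation that some agent prefers to $\varepsilon$. Among such agents, choose $i$ to leave earliest, say in stage $k$. Then $\delta_k$ agrees with $\varepsilon$ on $i$ and on $N\setminus N_k$, so every agent who prefers $\nu$ to $\delta_k$ belongs to $N_k$. By (b), $\nu$ does not challenge $\delta_k$.

We claim that $\delta_k$ challenges $\nu$. Otherwise $\delta_k\vee\nu$ is an allocation by Lemma~\ref{lem:join}. It gives $i$ the object $\nu(i)\neq\delta_k(i)$, so it gives $\delta_k(i)$ to another agent $j$. Then $\delta_k(i)=\nu(j)\mathrel{P_j}\delta_k(j)$, and hence $j\in N_k$. But $\delta_k(i)$ is underdemanded in stage $k$, a contradiction.

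It follows that $\nu$ is not Rawlsian neutral. Since $\varepsilon\succeq_N\delta_k$, it also follows that $\varepsilon$ challenges $\nu$.

Thus $\varepsilon$ challenges every allocation that makes some agent better off. In particular, it challenges each of its challengers, and no allocation makes an agent better off without making another worse off. So $\varepsilon$ is Rawlsian efficient. We have also shown that $\varepsilon\succeq_N\nu$ for every Rawlsian neutral $\nu$, so such a $\nu$ is Pareto efficient only if $\nu=\varepsilon$. Finally, (a) and Theorem~\ref{thm:lattice} give $\varepsilon\succeq_N\da(P)\succeq_N\mu$ for all $\mu\in\re_\pi(P)$. If $\varepsilon\neq\da(P)$, then $\varepsilon$ Pareto dominates every such $\mu$.
\end{proof}

\end{document}
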